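# A Square-Root Law for Global Image Registration on Lie Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exhaustive registration of two images with $N$ pixels per side, over a $d$-dimensional group, examines about $N^d$ transformations. We show that the true exponent is $d/2$ for the volume-preserving affine group and the affine group in every dimension $n\ge2$, and for the Euclidean group in every dimension $n\ge4$. For arbitrary images and bounded distortion, a randomized algorithm maximizes the normalized correlation up to an error $\varepsilon$ in $N^{d/2}(\varepsilon^{-1}\log N)^{O(1)}$ operations. Under the strong exponential time hypothesis no smaller exponent is possible. Both results come from a wave packet expansion of the cost function. The running time is controlled by a determinant inequality for the coadjoint action.

## 1. Introduction

We consider image registration as a global optimization problem on a Lie group and ask how its cost grows with the resolution. An *image of resolution* $N\ge2$ is a real tensor product spline $f(x)=\sum_rc_rB^p(Nx-r)$ of fixed degree $p\ge1$. It is given by its coefficients, supported in $[-1,1]^n$, and normalized by $\|f\|_2=1$. For two images $f,g$ and an affine map $\gamma=(A,t)$ put
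$$
U_\gamma f(x)=(\det A)^{1/2}f(Ax+t),\qquad \Phi(\gamma)=\langle U_\gamma f,g\rangle=1-\tfrac12\|U_\gamma f-g\|_2^2 .
$$
The map $\gamma$ ranges over one of the following groups $G$:

- the special affine group $SA(n)=SL(n)\ltimes\mathbb R^n$, $n\ge2$;
- the affine group $GA(n)=GL^+(n)\ltimes\mathbb R^n$, $n\ge2$;
- the Euclidean group $SE(n)$, $n\ge4$.

These are exactly the members of the three families with $d:=\dim G>2n$. As in [15], the distortion is bounded by a fixed $\Lambda>1$. Let $\Omega_\Lambda\subset G$ be defined by $\|A\|,\|A^{-1}\|\le\Lambda$ and $|t|\le2\Lambda\sqrt n$; for larger $t$ the images do not overlap. The *global registration task* is to find
$$
\gamma\in\Omega:=\Omega_{2\Lambda}\quad\text{with}\quad\Phi(\gamma)\ge\max_{\Omega_\Lambda}\Phi-\varepsilon. \tag{1.1}
$$

Schröter, Helmke and Sauer [21] maximize $\Phi$ on $SE(n)$ and $SA(n)$, in any dimension, by approximate Newton methods. These converge quadratically, but only locally. The standard global method applies the FFT to the translations for each point of a grid of matrices $A$. For fixed $\varepsilon$ it costs $N^d\log N$. Faster methods exploit a small range of shifts [20], or the smoothness and low frequency content of the images [16, 17, 18]. For a discrete model of planar affine matching, Hundt and Liśkiewicz [12] give an exact algorithm of cost $O(N^{18})$. Korman, Reichman and Tsur [15] approximate the best $L^1$ match from about $N$ pixels, but still enumerate all transformations. We know of no earlier algorithm for (1.1) on these groups with a worst-case exponent below $d$.

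We solve (1.1) in $N^{d/2}(\varepsilon^{-1}\log N)^{O(1)}$ operations (Theorem 3.4). The images need not be similar, generic or free of symmetries. We also show that the exponent is optimal under the strong exponential time hypothesis (Theorem 4.2). In low dimensions the powers of $N$ are as follows.

| | $SA(2)$ | $GA(2)$ | $SA(3)$ | $GA(3)$ | $SE(4)$ |
|---|---|---|---|---|---|
| exhaustive search | $N^5$ | $N^6$ | $N^{11}$ | $N^{12}$ | $N^{10}$ |
| Theorems 3.4 and 4.2 | $N^{5/2}$ | $N^3$ | $N^{11/2}$ | $N^6$ | $N^5$ |

The idea is to cover $\Omega$ by $N^{d/2}$ charts of radius $N^{-1/2}$. On each chart, $\Phi$ is close to a trigonometric sum whose frequencies are values of the moment map. If sums of these frequencies are well spread, a sparse Fourier transform treats the chart in polylogarithmic time. A single chart can be much more expensive. The main point is that such charts are rare enough, for every pair of images.

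Several tools are borrowed. Linearization on wave packets goes back to Córdoba and Fefferman [6], and was used for fast Fourier integral operators in [5]. The frame is that of [7], and the filter in Lemma 3.3 is the usual one for sparse Fourier transforms [9, 11]. Lemma 3.1 uses the Gaussian variational approximation [19] in the role of the broad–narrow decomposition of [3]. The appendix uses Gurvits' capacity [10], the convexity argument of Kempf and Ness [14], and a theorem of Derksen and Makam [8]. A related commutator inequality over finite fields appears in [1].

Implied constants depend only on $G,\Lambda,p$. In the upper bound, arithmetic operations, elementary functions, rounding and random draws have unit cost. We may assume that $\varepsilon$ is below a fixed constant, and it suffices to achieve the error $O(\varepsilon)$.

## 2. Local Linearization of the Cost Function

### 2.1. The Moment Map

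We write the elements of the Lie algebra $\mathfrak g$ as $n\times(n+1)$ matrices $X$, acting on homogeneous coordinates $\bar x=(x,1)$. The Frobenius product identifies $\mathfrak g$ and $\mathfrak g^*$ with $\mathbb R^d$, with unit ball $\mathbb B$. For a position $x$ and a frequency $\xi$, define $J(x,\xi)\in\mathfrak g^*$ by
$$
J(x,\xi)\cdot X=\xi\cdot X\bar x .
$$
The coadjoint action is $(\gamma\zeta)\cdot X=\zeta\cdot(\gamma^{-1}X\gamma)$. It satisfies $\gamma J(x,\xi)=J(Ax+t,A^{-\top}\xi)$. Put
$$
M=\lceil\sqrt N/\varepsilon\rceil,\qquad L=\varepsilon^{-1}\log M,
$$
$$
Z=\{(x,\xi)\in M^{-1}\mathbb Z^n\times\pi\mathbb Z^n:\ |x|_\infty\le2,\ |\xi|\le M\}.
$$
Then $|Z|\lesssim M^{2n}$ and $|J|\lesssim M$ on $Z$. We write $\mathrm{poly}$ for a factor $L^{O(1)}$.

### 2.2. Wave Packet Expansion

**Lemma 2.1.** *In $M^{2n}\,\mathrm{poly}$ operations one can compute a probability vector $q$ on $Z$, and a table from which numbers $r_\gamma(z)\in\mathbb C$ ($\gamma\in\Omega$, $z\in Z$) can be evaluated in $\mathrm{poly}$ operations each. They satisfy $|r_\gamma|\le1/\varepsilon$ and $\sum_zq(z)|r_\gamma(z)|\lesssim1$, and the following hold.*

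*(a) The sum $F_\gamma(X)=\sum_zq(z)r_\gamma(z)e^{iJ(z)\cdot X}$ satisfies, for all $X\in\mathfrak g$,*
$$
|\Phi(\gamma e^{X/M})-F_\gamma(X)|\lesssim\varepsilon+|X| .
$$

*(b) There is a function $H\ge0$ on $\mathfrak g^*$ with $\int H\lesssim\varepsilon^{-2}$ such that, for all $\gamma\in\Omega$ and $\zeta\in\mathfrak g^*$,*
$$
q\{z:\ r_\gamma(z)\ne0,\ |J(z)-\zeta|\le1\}\le H(\gamma\zeta).
$$

*Proof.* Fix a real $\varphi\in C_c^\infty((-1,1)^n)$ with $\sum_{k\in\mathbb Z^n}\varphi(u-k)^2=1$. By Parseval's identity on each window, the functions
$$
\varphi_z(y)=(M/2)^{n/2}\varphi(u)e^{i\xi\cdot u},\qquad u=M(y-x),\quad z=(x,\xi)\in M^{-1}\mathbb Z^n\times\pi\mathbb Z^n,
$$
form a Parseval frame. Splines satisfy $\|\nabla g\|_2\lesssim N$, so $\sum_z|\xi|^2|\langle g,\varphi_z\rangle|^2\lesssim1+N^2/M^2$. Hence the coefficients outside $Z$ have $\ell^2$-norm $O(\varepsilon)$.

Replace each windowed image $\varphi(M(\cdot-x))g$ by its piecewise constant sampling of mesh $M^{-2}$. The total $L^2$ error is $O((N+M)/M^2)=O(\varepsilon)$. One FFT per window therefore yields a unit vector $\tilde g\in\ell^2(Z)$ within $O(\varepsilon)$ of the frame coefficients of $g$. We obtain $\tilde f$ in the same way.

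For $z=(x,\xi)$ and $z'=(x',\xi')$ put $u_0=M(\gamma x-x')$ and $\rho=1+|u_0|+|\xi'-A^{-\top}\xi|$. Then
$$
\langle U_\gamma\varphi_{z'},\varphi_z\rangle=2^{-n}(\det A)^{1/2}e^{i\xi'\cdot u_0}\int\varphi(Au+u_0)\varphi(u)e^{i(A^\top\xi'-\xi)\cdot u}\,du .
$$
By compact support and integration by parts, this is $O(\rho^{-j})$ with $j=d+2n+2$. The sum of $\rho^{-2n-1}$ over $z$, or over $z'$, is bounded. Omit the entries with $\rho>1/\varepsilon$, and compute the others to accuracy $\varepsilon^{j+1}$ by Riemann sums. Let $b_\gamma$ be the resulting matrix applied to $\tilde f$. Each $b_\gamma(z)$ costs $\mathrm{poly}$ operations. Schur's test and the Cauchy–Schwarz inequality give
$$
\sum_{z\in Z}|b_\gamma(z)-\langle U_\gamma f,\varphi_z\rangle|^2\lesssim\varepsilon^2,\qquad |b_\gamma(z)|^2\lesssim\sum_{z'}|\tilde f_{z'}|^2\rho^{-j}. \tag{2.1}
$$
Put $q(z)=|\tilde g_z|^2$. Let $r_\gamma(z)=b_\gamma(z)/\tilde g_z$ if this quotient has modulus in $[\varepsilon,1/\varepsilon]$, and let $r_\gamma(z)=0$ otherwise. The discarded terms contribute $O(\varepsilon)$ to the bounded sum $\sum|b_\gamma(z)\tilde g_z|$.

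For (a) we may assume $|X|\le1$. We have $\Phi(\gamma e^{X/M})=\langle U_\gamma f,U_{e^{-X/M}}g\rangle$. For fixed $x$,
$$
\sum_\xi\tilde g_z\varphi_z=(M/2)^{n/2}\varphi(u)p_x(u),
$$
where $p_x$ is a trigonometric polynomial with frequencies of size at most $M$. In the variable $u$, the map $e^{-X/M}$ is the translation by $-X\bar x$, up to an affine map with coefficients $O(|X|/M)$. Since $\|\nabla p_x\|\le M\|p_x\|$ on a period cube, dropping this remainder costs $O(|X|\,\|p_x\|)$ in $L^2$. Ignoring the motion of the window and the determinant factor costs the same. The windows have bounded overlap, so
$$
\Big\|U_{e^{-X/M}}g-\sum_z\tilde g_ze^{-iJ(z)\cdot X}\varphi_z\Big\|_2\lesssim\varepsilon+|X| .
$$
Together with (2.1) this proves (a).

For (b), note that $|J(z')-\gamma J(z)|\lesssim\rho$ on $Z\times Z$. Thus $|J(z)-\zeta|\le1$ implies $1+|J(z')-\gamma\zeta|\lesssim\rho$. Moreover $q\le\varepsilon^{-2}|b_\gamma|^2$ where $r_\gamma\ne0$. By (2.1) we can take
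$$
H(\eta)=C\varepsilon^{-2}\sum_{z'}|\tilde f_{z'}|^2(1+|J(z')-\eta|)^{-d-1}.\qquad\square
$$

In particular, sampling $z$ from $q$ estimates any single value $\Phi(\gamma)$ up to $O(\varepsilon)$. This takes $\mathrm{poly}$ operations and fails with probability at most $M^{-C}$, for any fixed $C$.

## 3. Sparse Fourier Method

The sum $F_\gamma$ may be large on a big set, and this makes a direct sparse transform expensive. We apply the transform to products of partial sums of $F_\gamma$ instead. We use the parameters
$$
R=L^{c_1},\qquad\theta=L^{-c_2},\qquad\delta=L^{-c_3},\qquad\alpha=L^{-c_4},
$$
where each constant $c_i$ is sufficiently large in terms of the preceding ones.

### 3.1. Choice of a Nondegenerate Product

A *scaling* is a matrix
$$
D=\Big(I+\sum_{i=1}^jJ(z_i)J(z_i)^\top\Big)^{1/2},\qquad0\le j\le d,\quad z_i\in Z. \tag{3.1}
$$
Put $V=\det D$, so that $1\le V\lesssim M^d$. Consider the cubes of a grid of mesh $\theta$ that meet $R^2\mathbb B$. A *piece* is the set of $z\in Z$ for which $D^{-1}J(z)$ lies in one such cube.

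A *configuration* consists of a scaling and, for each $1\le a,b\le d$, a list of at most $d^3$ pieces. Repetitions and empty lists are allowed. Let $W_{ab}$ be the Cartesian product of the pieces in list $(a,b)$, and put $W_a=\prod_bW_{ab}$ and $W=\prod_aW_a$. For a tuple $w=(z_1,\dots,z_k)$ write
$$
q(w)=\prod_iq(z_i),\qquad r_\gamma(w)=\prod_ir_\gamma(z_i),\qquad J(w)=\sum_iJ(z_i).
$$
Each row $a$ defines a product of partial sums of $F_\gamma$,
$$
\Psi_{\gamma,a}(X)=\sum_{w\in W_a}q(w)r_\gamma(w)e^{iJ(w)\cdot X}.
$$
A *random configuration* has $j$ uniform, the $z_i$ independent with law $q$, and the lists uniform among the $\mathrm{poly}$ many choices.

Let $X_1,\dots,X_d$ be an orthonormal basis of $\mathfrak g$, and put $\omega(\zeta)=(\zeta\cdot[X_i,X_j])_{i,j}$. For a $d\times d$ array $(\zeta_{ab})$ in $\mathfrak g^*$, let $\Delta(\zeta_{ab})$ be the determinant of the block matrix $(\omega(\zeta_{ab}))_{a,b}$. It is a polynomial of degree $d^2$. Theorem 6.1 in the appendix shows that every scaling satisfies
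$$
\max_{\zeta_{ab}\in D\mathbb B}|\Delta(\zeta_{ab})|\gtrsim(\det D)^d. \tag{3.2}
$$
A configuration is *nondegenerate* if
$$
\max_{y_{ab}\in\mathbb B}|\Delta(J(w_{ab})+y_{ab})|\ge\delta V^d\qquad\text{for all }(w_{ab})\in W.
$$

**Lemma 3.1.** *Let $\gamma\in\Omega$ and $|X^*|\le\varepsilon$. With probability at least $1/\mathrm{poly}$, a random configuration is nondegenerate and has the following properties.*

*(a) $|\Psi_{\gamma,a}(X^*)|\ge\delta$ for every row $a$.*

*(b) The set of $X\in\mathbb B$ with $|D(X-X^*)|\le R^2$ and $\Phi(\gamma e^{X/M})\ge\Phi(\gamma e^{X^*/M})-O(\varepsilon)$ has volume at least $\delta/V$.*

*Proof.* We first smooth $F_\gamma$ at $X^*$ as much as possible without losing its value. Put $a_z=q(z)r_\gamma(z)e^{iJ(z)\cdot X^*}$, so that $\sum|a_z|\lesssim1$. For positive definite $\Sigma$ let
$$
\phi(\Sigma)=\operatorname{Re}\sum_za_ze^{-J(z)^\top\Sigma J(z)/2}=\mathbb E\operatorname{Re}F_\gamma(X^*+Y),\qquad Y\sim\mathcal N(0,\Sigma).
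$$
Since $\phi$ is bounded, the function $\phi(\Sigma)+L^{-1}\log\det\Sigma-\varepsilon^{-2}\operatorname{tr}\Sigma$ attains its maximum at some positive definite $\Sigma$. Compare with $M^{-4}I$ and use $\log\det\Sigma\le\operatorname{tr}\Sigma$. This gives
$$
\phi(\Sigma)\ge\operatorname{Re}F_\gamma(X^*)-O(\varepsilon),\qquad\operatorname{tr}\Sigma\lesssim\varepsilon^2. \tag{3.3}
$$
With $u_z=\Sigma^{1/2}J(z)$, the critical point equation is
$$
\tfrac12\operatorname{Re}\sum_za_ze^{-|u_z|^2/2}u_zu_z^\top+\varepsilon^{-2}\Sigma=L^{-1}I .
$$
Let $E_0$ be spanned by the eigenvectors of $\Sigma$ with eigenvalue at least $\varepsilon^2/(2L)$. For a unit vector $h\perp E_0$ and $\psi_h(u)=e^{-|u|^2/2}(h\cdot u)^2$ we obtain
$$
\operatorname{Re}\sum_za_z\psi_h(u_z)\ge1/L. \tag{3.4}
$$

Fix a small constant $c>0$ and let $j=d-\dim E_0$. Call $z_1,\dots,z_j$ *spanning* if, for each $i$, there is a unit vector $h$ orthogonal to $E_0,u_{z_1},\dots,u_{z_{i-1}}$ with $\psi_h(u_{z_i})\ge c/L$. In that case $|u_{z_i}|^2\lesssim L$ and $|h\cdot u_{z_i}|^2\gtrsim1/L$. For the corresponding scaling $D$, the matrix
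$$
\Sigma^{1/2}D^2\Sigma^{1/2}=\Sigma+\sum_iu_{z_i}u_{z_i}^\top
$$
thus has norm $O(L)$ and determinant $\gtrsim(\varepsilon^2/L)^d$. For large $c_1$ it follows that
$$
\|\Sigma^{1/2}D\|\le R,\qquad\|(\Sigma^{1/2}D)^{-1}\|\le R. \tag{3.5}
$$
By (3.4) and $|a_z|\le q(z)/\varepsilon$, the set $\{z:\psi_h(u_z)\ge c/L\}$ has $q$-mass $\gtrsim\varepsilon/L$. So the random sequence in (3.1) is spanning with probability at least $1/\mathrm{poly}$. Assume this from now on.

To prove (b), combine (3.3) with Lemma 2.1(a):
$$
\mathbb E\,\Phi(\gamma e^{(X^*+Y)/M})\ge\Phi(\gamma e^{X^*/M})-O(\varepsilon).
$$
A random variable in $[-1,1]$ exceeds its mean minus $\varepsilon$ with probability at least $\varepsilon/3$. By Chebyshev's inequality, the events $|Y|>1/2$ and $|DY|>R^2$ have probability $O(\varepsilon^2)$. By (3.5) the density of $Y$ is at most $R^dV$. This proves (b).

It remains to find one good choice of the lists. Call a piece $C$ *live* if $|\sum_{z\in C}a_z|\ge\theta^{2d+1}$. Points outside all pieces have $|u_z|\ge R$ and contribute $O(R^{-2})$ to (3.4). On each piece, $\psi_h(u_z)$ varies by $O(R\theta)$. There are at most $\theta^{-2d}$ pieces, so those that are not live contribute $O(R\theta)$. Hence, for every unit $h\perp E_0$, some live piece contains a point with $\psi_h(u_z)\ge c/L$.

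We can therefore choose a second spanning sequence $z_1',\dots,z_j'$ in live pieces $C_1,\dots,C_j$. Its scaling $D'$ also satisfies (3.5), so $\|D'^{-1}D\|\le R^2$. By (3.2),
$$
\mu:=\max_{\zeta_{ab}\in D'\mathbb B}|\Delta(\zeta_{ab})|\gtrsim R^{-2d^2}V^d .
$$
The ellipsoid $D'\mathbb B$ consists of the vectors $y+\sum_im_iJ(z_i')$ with $|y|^2+|m|^2\le1$. All norms on the space of polynomials of degree at most $d^2$ are equivalent. Hence there are integers $0\le m_{abi}\le d^2$ with
$$
\max_{y_{ab}\in\mathbb B}\Big|\Delta\Big(\sum_im_{abi}J(z_i')+y_{ab}\Big)\Big|\gtrsim\mu .
$$
Let list $(a,b)$ contain $C_i$ exactly $m_{abi}$ times. For $w\in W$, the vector $J(w_{ab})$ differs from $\sum_im_{abi}J(z_i')$ by an element of $O(\theta R^2)D'\mathbb B$. In the variables $D'^{-1}\zeta_{ab}$ the coefficients of $\Delta$ are $O(\mu)$, so $\Delta$ changes by only $O(\theta R^2\mu)$. Thus the configuration is nondegenerate. Finally, each $\Psi_{\gamma,a}(X^*)$ is a product of at most $d^4$ sums over live pieces, which gives (a). $\square$

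### 3.2. Counting the Expensive Charts

Fix a configuration. We use coordinates in an orthonormal eigenbasis of $D$, with eigenvalues $\beta_1,\dots,\beta_d\ge1$. Round $J(z)/\alpha$ to $\lambda(z)\in\mathbb Z^d$, and put $\lambda(w)=\sum\lambda(z_i)$ for a tuple $w$. On $W_a$ we have
$$
|J(w)-\alpha\lambda(w)|\lesssim\alpha,\qquad|\lambda_i(w)|\lesssim\beta_iR^2/\alpha. \tag{3.6}
$$
Call $w\in W_a$ *$\tau$-crowded* if $q\{w'\in W_a:\lambda(w')=\lambda(w)\}>\tau$. At most $1/\tau$ values of $\lambda$ belong to such tuples. Put
$$
m_a(\gamma,\tau)=q\{w\in W_a:\ w\text{ is $\tau$-crowded and }r_\gamma(w)\ne0\}.
$$
We shall see that a chart can be treated at cost $\tau V\,\mathrm{poly}$ as soon as one $m_a(\gamma,\tau)$ is small. The next lemma bounds the measure of the remaining charts. Here $|\cdot|$ is left Haar measure with $|\Omega|=1$.

**Lemma 3.2.** *For a nondegenerate configuration, the set $\Gamma=\{\gamma\in\Omega:\min_am_a(\gamma,\tau)\ge\alpha\}$ satisfies*
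$$
|\Gamma|\le\frac{\mathrm{poly}}{\tau V}.
$$

*Proof.* Equip $W\times\mathbb B^{d\times d}$ with the product of $q$ and the uniform probability measure. Its total mass is at most one. Let $E$ be the set of $(w,y)$ such that all rows of $w$ are $\tau$-crowded and
$$
|\Delta(J(w_{ab})+y_{ab})|\ge\delta V^d/2 .
$$
By equivalence of norms, a polynomial of bounded degree has at least half its maximal modulus on a fixed fraction of $\mathbb B^{d\times d}$. Put $\Gamma(w)=\{\gamma\in\Omega:r_\gamma(w)\ne0\}$. Since $q$ is a product over the rows, Fubini's theorem gives $\int_E|\Gamma(w)|\gtrsim\alpha^d|\Gamma|$. By Hölder's inequality,
$$
\alpha^{d^2}|\Gamma|^d\lesssim\int_E|\Gamma(w)|^d\le\int_{\Omega^d}\int_E\ \prod_{a,b}\mathbf 1[r_{\gamma_b}(w_{ab})\ne0]\ d\gamma_1\cdots d\gamma_d. \tag{3.7}
$$
Each column now has its own group element.

Let $\nu_\gamma$ be the image of $\mathbf 1[r_\gamma\ne0]\,q$ under $J$. Lemma 2.1(b) says that $\nu_\gamma*\mathbf 1_{\mathbb B}\le H\circ\gamma$. Suppose list $(a,b)$ has length $k\ge1$. On the event $r_\gamma(w_{ab})\ne0$, the variable $\zeta_{ab}=J(w_{ab})+y_{ab}$ has density
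$$
\lesssim\nu_\gamma^{*k}*\mathbf 1_{\mathbb B}\lesssim(\nu_\gamma*\mathbf 1_{\mathbb B})^{*k}\lesssim H_{ab}\circ\gamma,\qquad H_{ab}:=H^{*k}.
$$
For an empty list the same bound holds with $H_{ab}$ the indicator of a fixed ball. In both cases $\int H_{ab}\le\mathrm{poly}$.

Let $E'$ be the set of arrays $(\zeta_{ab})$ arising from $E$. On $E'$ we have $|\Delta|\ge\delta V^d/2$, and by (3.6) each row sum $\sum_b\zeta_{ab}$ lies in a fixed set of volume $O(1/\tau)$. Substitute $\eta_{ab}=\gamma_b\zeta_{ab}$; the Jacobian is bounded above and below. Up to a constant, (3.7) is then at most
$$
\int\prod_{a,b}H_{ab}(\eta_{ab})\ \big|\{(\gamma_b)\in\Omega^d:\ (\gamma_b^{-1}\eta_{ab})\in E'\}\big|\ d\eta. \tag{3.8}
$$
For fixed $\eta$, consider the map
$$
\Theta:G^d\to(\mathfrak g^*)^d,\qquad(\gamma_b)_b\mapsto\Big(\sum_b\gamma_b^{-1}\eta_{ab}\Big)_a .
$$
Along the curve $\gamma_be^{sX}$, the derivative of $\zeta_{ab}=\gamma_b^{-1}\eta_{ab}$ is the functional $X'\mapsto\zeta_{ab}\cdot[X,X']$. So the Jacobian of $\Theta$ in left-invariant frames is $\pm\Delta(\zeta_{ab})$. The maps $\Theta$ form a semialgebraic family, so every point has $O(1)$ isolated preimages. By the area formula, the set in (3.8) has measure $O(\tau^{-d}\delta^{-1}V^{-d})$. Hence $|\Gamma|^d\le\mathrm{poly}\cdot(\tau V)^{-d}$. $\square$

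### 3.3. Search in One Chart

**Lemma 3.3.** *Fix a configuration, a row $a$ and $\tau\in[1/V,1]$. After a randomized precomputation of $M^d\,\mathrm{poly}$ operations, one can compute for any $\gamma\in\Omega$ a list of points of $\mathfrak g$, in $\tau V\,\mathrm{poly}$ operations, with the following property. If*
$$
m_a(\gamma,\tau)\le3\alpha,\qquad|X^*|\le\varepsilon,\qquad|\Psi_{\gamma,a}(X^*)|\ge\delta,
$$
*then with probability at least $1/2$ the list contains an $X$ with $|D(X-X^*)|\le1$.*

*Proof.* Write $e(s)=e^{2\pi is}$. We first pass to one variable. Put $P_i=\lceil\beta_i/\alpha^3\rceil$, $n_1=1$ and $n_{i+1}=n_iP_i$. Choose a prime $P\in[n_{d+1},2n_{d+1}]$, so that $P\le V\,\mathrm{poly}$. By (3.6) we have $|\lambda_i(w)|\le\alpha P_i$. Therefore $l(w)=\sum_in_i\lambda_i(w)\bmod P$ determines $\lambda(w)$. The distribution of $l$ on $W_a$ is a convolution, which we compute by FFT. This tells us which tuples are crowded.

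There is $t^*\in\mathbb Z_P$ with
$$
n_it^*/P\equiv\alpha X_i^*/(2\pi)+O(1/P_i)\pmod1\qquad\text{for all }i.
$$
Indeed, round $\alpha X_i^*/(2\pi)$ modulo one to $h_i/P_i$ with $0\le h_i<P_i$, and take the integer nearest to $P\sum_ih_i/n_{i+1}$. It follows that
$$
e(l(w)t^*/P)=e^{iJ(w)\cdot X^*}+O(\alpha).
$$
Conversely, $t^*$ determines each $X_i^*$ up to $O(\alpha^2/\beta_i)$. It thus suffices to find $t^*$.

In the precomputation, draw $T=\lceil\alpha^{-2}/\tau\rceil$ independent tuples of the length of row $a$, with independent entries of law $q$. Keep those that lie in $W_a$ and are not $\tau$-crowded, and sort them by $l$. By Chernoff's bound, with probability at least $0.99$ no value of $l$ occurs more than $6\alpha^{-2}$ times. Otherwise we return empty lists. Define
$$
y(l)=\frac1T\sum_{w\text{ kept},\ l(w)=l}r_\gamma(w),\qquad\hat y(t)=\sum_ly(l)e(lt/P).
$$
Each value of $y$ costs $\mathrm{poly}$ operations. Since $|r_\gamma(w)|\le\varepsilon^{-d^4}$,
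$$
\sum_t|\hat y(t)|^2=P\sum_l|y(l)|^2\le\tau V\,\mathrm{poly}. \tag{3.9}
$$
The mean of $\hat y(t^*)$ is $\Psi_{\gamma,a}(X^*)+O(\alpha\varepsilon^{-d^4})$, and its standard deviation is at most $\alpha\varepsilon^{-d^4}$. So $|\hat y(t^*)|\ge\delta/2$ with probability at least $0.99$.

Let the integer $B$ be a large constant times $\delta^{-2}$ times the bound in (3.9). Draw $\sigma\in\mathbb Z_P\setminus\{0\}$ uniformly. For $h\in\mathbb Z_P$, one FFT of length $B$ gives all the numbers
$$
u_h(j)=\frac PB\sum_{m=0}^{B-1}y(h+\sigma m)\,e\Big(\frac{mj}B\Big)=\sum_t\hat y(t)\,e\Big(-\frac{ht}P\Big)\,\mathcal D\Big(\frac jB-\frac{\sigma t}P\Big),
$$
where $\mathcal D(s)=B^{-1}\sum_{m=0}^{B-1}e(ms)$. Let $j^*/B$ be nearest to $\sigma t^*/P$ modulo one. In $u_h(j^*)$ the term $t=t^*$ has modulus at least $\delta/\pi$. For $t\ne t^*$ the factor $\mathcal D$ is
$$
\lesssim\min\Big\{1,\ \big(B\operatorname{dist}(\sigma(t-t^*)/P,\mathbb Z)\big)^{-1}\Big\},
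$$
so its mean square over $\sigma$ is $O(1/B)$. Now use orthogonality in $h$ and Markov's inequality. With probability at least $0.9$ over $\sigma$, the sum of the terms $t\ne t^*$ has mean square at most $10^{-6}\delta^2$ over $h$.

For such $\sigma$ and uniform $h$, the quotient $u_h(j^*)/u_{h+2^i}(j^*)$ is within $0.1$ of $e(2^it^*/P)$ with probability at least $0.98$. Take medians of the real and imaginary parts over $O(\log P)$ draws of $h$. With probability at least $0.9$ this gives all the numbers $e(2^it^*/P)$, $0\le i\le\lceil\log_2P\rceil$, within $0.2$. They determine $t^*$ by successive halving of an interval. We carry this out for every $j<B$. $\square$

### 3.4. The Registration Algorithm

The complete method is summarized in Table 3.1. The constants $c_5,c_6$ are fixed in the proof below.

> **Table 3.1: Global Registration Algorithm on $G$**
>
> **Step 1.** Compute the data of Lemma 2.1.
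>
> **Step 2.** Draw a random configuration. Do the precomputation of Lemma 3.3 for every row $a$ and every $\tau=2^{-i}\in[1/V,1]$.
>
> **Step 3.** Draw $\lceil(M/\varepsilon)^d\rceil$ independent points $\gamma\in\Omega$ from Haar measure. For each of them, estimate all $m_a(\gamma,\tau)$ up to $\alpha$ by sampling. Among the pairs $(a,\tau)$ with estimate at most $2\alpha$, take one with the smallest $\tau$, and compute the list of Lemma 3.3.
>
> **Step 4.** For each $X$ in the list of $\gamma$, draw $X'$ uniformly from $X+2R^2D^{-1}\mathbb B$. If $\gamma e^{X'/M}\in\Omega$, estimate $\Phi$ at this point.
>
> **Step 5.** Perform $L^{c_5}$ rounds of Steps 2–4, and abort any round that exceeds $M^dL^{c_6}$ operations. Return the point with the largest estimate.

**Theorem 3.4.** *Let $G$ be $SA(n)$ or $GA(n)$ with $n\ge2$, or $SE(n)$ with $n\ge4$. There is a constant $C$ such that, for all images of resolution $N$ and all $0<\varepsilon<1/2$, the task (1.1) can be solved with probability at least $2/3$ in*
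$$
O\big(N^{d/2}(\varepsilon^{-1}\log N)^C\big)
$$
*operations.*

*Proof.* Each estimate in Steps 3 and 4 costs $\mathrm{poly}$ operations and fails with probability below any prescribed power of $1/M$. We may therefore assume that all estimates are accurate. Consider one round without the time limit.

Suppose the configuration is nondegenerate. No tuple is $1$-crowded, so Step 3 always finds a pair $(a,\tau)$. Either $\tau<2/V$, or $\min_am_a(\gamma,\tau/2)\ge\alpha$. The point $\gamma$ is independent of the configuration. By Lemma 3.2, each value of $\tau$ is thus chosen with probability at most $\mathrm{poly}/(\tau V)$, and it causes $\tau V\,\mathrm{poly}$ operations in Steps 3 and 4. There are $O(\log M)$ values of $\tau$. Hence the expected cost is $\mathrm{poly}$ for each $\gamma$, and $M^d\,\mathrm{poly}$ for the round.

Let $\gamma^*$ maximize $\Phi$ on $\Omega_\Lambda$. With probability bounded below by a constant, some sampled $\gamma$ satisfies $\gamma^*=\gamma e^{X^*/M}$ with $|X^*|\le\varepsilon$. Then $\gamma e^{X/M}\in\Omega$ for all $X\in\mathbb B$. With probability at least $1/\mathrm{poly}$, the configuration has the properties of Lemma 3.1 for this $\gamma$ and $X^*$. Property (a) holds for every row, so Lemma 3.3 applies to the pair chosen in Step 3. If that lemma succeeds, one of the ellipsoids in Step 4 contains the set of Lemma 3.1(b). This ellipsoid has volume $O(R^{2d}/V)$, so $X'$ falls in that set with probability at least $1/\mathrm{poly}$.

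Altogether, with probability $p_0\ge1/\mathrm{poly}$, the configuration is nondegenerate and the round finds a value at least $\Phi(\gamma^*)-O(\varepsilon)$. For large $c_6$, Markov's inequality bounds by $p_0/2$ the probability that the configuration is nondegenerate and the round is aborted. For large $c_5$, some round therefore succeeds with probability at least $0.9$. Since $2n<d$, the total cost is $M^d\,\mathrm{poly}=N^{d/2}\,\mathrm{poly}$. $\square$

## 4. A Lower Bound on Spline Function Spaces

We use the strong exponential time hypothesis (SETH) for randomized algorithms on the word RAM. It states that for every $\eta>0$ there is a $k$ such that $k$-SAT with $\nu$ variables cannot be solved in time $O(2^{(1-\eta)\nu})$.

For every $\eta'>0$, the sparsification lemma [4, 13] writes a $k$-CNF as a disjunction of at most $2^{\eta'\nu}$ $k$-CNFs in which each variable occurs $O_{k,\eta'}(1)$ times. It runs in time $2^{\eta'\nu}\nu^{O(1)}$. So it suffices to treat formulas with bounded occurrence.

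### 4.1. Encoding of a Formula

We place a formula in a single chart. The difficulty is that images supply only the frequencies $J(x,\xi)$, which come from matrices of rank one.

**Lemma 4.1.** *Given a $k$-CNF with $\nu$ variables and bounded occurrence, one can compute in time $2^{o(\nu)}$ integers $P=2^{\nu/d+o(\nu)}$ and $\nu\le S\le2^{o(\nu)}$, a number $T_0$, and a function*
$$
T(Y)=\sum_sc_s\cos(\eta_s\cdot Y\bar x_s+\vartheta_s),\qquad Y\in\mathfrak g,
$$
*with at most $S$ terms, $c_s\ge0$, $\sum c_s\le S$, $1\le|\eta_s|\le S$ and $x_s\in[0,1]^n$, such that:*

*(a) if the formula is satisfiable, then $T(Y)=T_0$ for some $|Y|\lesssim P$;*

*(b) a satisfying assignment can be read off from any $Y$ with $T(Y)>T_0-1/2$.*

*Proof.* Choose $d$ matrix entries as coordinates on $\mathfrak g$. Take all entries for $GA(n)$, all except $(n,n)$ for $SA(n)$, and those above the diagonal for $SE(n)$. Integer coordinates then give integer matrices.

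Put $b=\lceil\sqrt\nu\rceil$. Color the variables greedily with $O(1)$ colors, so that variables in a common clause get different colors. Cut the color classes into $\nu/(db)+O(1)$ groups of at most $db$ variables. Assign distinct primes from $[2^b,2^{b+1}]$ to the groups, and let $P$ be their product. Divide each group into $d$ blocks of at most $b$ variables.

An integer matrix $Y\in\mathfrak g$ now encodes an assignment. Block $i$ of the group with prime $\ell$ is read from the last binary digits of the residue modulo $\ell$ of the $i$-th coordinate. By the Chinese remainder theorem, every assignment is encoded with coordinates in $[0,P)$.

Let $v(Y)$ be the number of violated clauses. A clause depends on at most $k$ residues, and these belong to distinct primes, with product $Q=2^{o(\nu)}$. Its Fourier expansion consists of characters $e(\sum_{\ell\mid Q}h_\ell Y_{i_\ell j_\ell}/\ell)$. Choose $\xi\in\mathbb Z^n$ and $y\in\mathbb Z^{n+1}$ with
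$$
\xi\equiv h_\ell(Q/\ell)\,e_{i_\ell},\qquad y\equiv e_{j_\ell}\pmod\ell\qquad\text{for all primes }\ell\mid Q,
$$
where the $e_i$ are standard basis vectors. The character then equals $e(\xi\cdot Yy/Q)$. Take $y_{n+1}\in[Q,2Q)$ and all other entries of $\xi$ and $y$ in $[0,Q)$. Then $y$ is a multiple of some $\bar x$ with $x\in[0,1]^n$. Taking real parts, we obtain $-v$ as a constant plus a sum of the required form. This formula extends $v$ to $\mathfrak g$, with Lipschitz constant $K=2^{o(\nu)}$.

Subtract from $-v$ the penalty
$$
CK^2\sum_{i=1}^n\ \sum_{x\in\{0,e_1,\dots,e_n\}}\big(1-\cos(2\pi e_i\cdot Y\bar x)\big),
$$
and write the result as $T-T_0$, with $-T_0$ collecting the constant terms. Let $[Y]$ be obtained by rounding the coordinates of $Y$. The penalty vanishes on integer matrices and is $\gtrsim CK^2|Y-[Y]|^2$. For large $C$ we get $T(Y)-T_0\le-v([Y])+1/2$. Both claims follow. $\square$

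### 4.2. Construction of the Images

**Theorem 4.2.** *Let $G$ be as in Theorem 3.4 and assume SETH. Then, for any $\eta>0$ and $C$, no algorithm solves (1.1) with probability at least $2/3$ in time $O(N^{d/2-\eta}\varepsilon^{-C})$.*

*Proof.* We work in $[-4,4]^n$ and rescale at the end. Take the data of Lemma 4.1 and put
$$
\sigma=\frac1{PS^9},\qquad\Xi=\frac1{S\sigma^2},\qquad\kappa=S^{-7}.
$$
Fix a smooth radial bump $\chi$ of norm one, supported in the unit ball, and put $\chi_x(y)=\sigma^{-n/2}\chi((y-x)/\sigma)$.

We first build a part that pins the transformation near the identity. Let $a_0=(-2,\dots,-2)$, $a_j=a_0-e_j$, and $h=\sum_{j=0}^n(j+1)\chi_{a_j}$. For $\gamma\in\Omega$ we claim that
$$
\min\{1,\|\gamma-I\|/\sigma\}\lesssim\|U_\gamma h-h\|_2\lesssim\|\gamma-I\|/\sigma. \tag{4.1}
$$
The upper bound follows from the smoothness of $\chi$. For the lower bound, note that each bump of $U_\gamma h$ meets at most one bump of $h$, and conversely. If some $U_\gamma\chi_{a_j}$ misses $\chi_{a_j}$, the distinct weights give $\|U_\gamma h-h\|_2\ge1$. Otherwise, compare the centers of mass of $\chi_{a_j}^2$ and $(U_\gamma\chi_{a_j})^2$. This gives $|\gamma^{-1}a_j-a_j|\lesssim\sigma\|U_\gamma h-h\|_2$ for all $j$. The $a_j$ are affinely independent, so (4.1) follows.

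Next, move the points $x_s$ one after another, by $O(S\sigma)$ each, to points $x_s'$ at mutual distance at least $4\sigma$. Define
$$
f_0(y)=\sum_s\sqrt{2c_s}\,\chi_{x_s'}(y)\cos\big(\Xi\eta_s\cdot(y-x_s')+\vartheta_s\big).
$$
Let $g_0$ be the same sum without the phases $\vartheta_s$. Both have norm $O(\sqrt S)$. Put $f=h+\kappa f_0$ and $g=h+\kappa g_0$.

If $\|\gamma-I\|\ge\sigma S^{-3}$, then (4.1) gives
$$
\langle U_\gamma f,g\rangle\le\|h\|^2-cS^{-6}+O(\kappa\sqrt S)\le\|h\|^2-\tfrac c2S^{-6}. \tag{4.2}
$$
Otherwise $\gamma=e^X$ with $|X|\lesssim\sigma S^{-3}$, and only corresponding bumps overlap. Each window changes by $O(S^{-3})$ in $L^2$. Since $\Xi|\eta_s|\le\sigma^{-2}$, the phase shift on bump $s$ is
$$
\Xi\eta_s\cdot(\gamma y-y)=\Xi\eta_s\cdot X\bar x_s+O(S^{-2}).
$$
In the product of the two cosines, the term with the sum of the phases integrates to $O(c_s/(\Xi\sigma))$, by partial integration. Hence
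$$
\langle U_\gamma f,g\rangle=\|h\|^2-\tfrac12\|U_\gamma h-h\|^2+\kappa^2\big(T(\Xi X)+o(1)\big). \tag{4.3}
$$

Suppose the formula is satisfiable. Take $Y$ from Lemma 4.1(a) and $X=Y/\Xi$. Then $|X|\lesssim\sigma S^{-8}$, so by (4.1) and (4.3) the maximum is at least $\|h\|^2+\kappa^2(T_0-o(1))$. Here $\kappa^2|T_0|\le S^{-13}$. By (4.2) and (4.3), every $\gamma\in\Omega$ that comes within $\kappa^2/4$ of the maximum has the form $e^X$ with $T(\Xi X)>T_0-1/2$. It thus yields a satisfying assignment, which we can verify.

Finally, replace $f,g$ by the splines whose coefficients are their samples, at resolution $N=S^{15}\sigma^{-2}=2^{2\nu/d+o(\nu)}$. The gradients are $O(\sigma^{-n/2-2})$ and the supports have volume $O(S\sigma^n)$. So the $L^2$ error is $O(\sqrt S\sigma^{-2}/N)=o(\kappa^2)$. The norms of $f,g$ are bounded above and below. After normalization, it therefore suffices to solve (1.1) with $\varepsilon=c'\kappa^2=2^{-o(\nu)}$.

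Writing the images and running the assumed algorithm takes time
$$
2^{(2n/d+o(1))\nu}+2^{(1-2\eta/d+o(1))\nu}.
$$
Both $2n/d$ and $1-2\eta/d$ are less than one and independent of $k$. With $\eta'$ small, this contradicts SETH. $\square$

## 5. Conclusions

For volume-preserving and affine registration in every dimension $n\ge2$, and for rigid registration in dimension at least four, the cost of exhaustive search can be reduced to its square root. Under SETH it cannot be reduced further by a power of $N$. In particular, for none of these groups is there an algorithm that is nearly linear in the number of pixels and polynomial in $1/\varepsilon$. Both bounds are governed by the scale $N^{-1/2}$, at which commutators move points by about one pixel and the group acts as if it were abelian.

The results concern the exponent of $N$. The constant $C$ in Theorem 3.4 is large, and we do not claim that the algorithm is practical in its present form. The lower bound uses accuracies $\varepsilon=N^{-o(1)}$, so it leaves the exponent for a fixed $\varepsilon$ open.

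## 6. Appendix: Nondegeneracy of the Coadjoint Action

We now prove (3.2). A single matrix $\omega(\zeta)$ would not do: it is skew-symmetric, and hence always singular on the odd-dimensional algebra $sa(n)$. This is the reason for using arrays.

For a tuple $\mathbf A=(A_1,\dots,A_d)$ of complex $d\times d$ matrices put
$$
\operatorname{cap}\mathbf A=\inf_{S,S'\in SL_d(\mathbb C)}\sum_k\|S^\top A_kS'\|_F^2,\qquad\mu(\mathbf A)=\max_T\Big|\det\sum_kT_k\otimes A_k\Big|.
$$
The maximum is over real $d\times d$ matrices with $\sum\|T_k\|_F^2\le1$. The tuples of capacity zero form Hilbert's null cone for $SL_d\times SL_d$. Derksen and Makam [8, Theorem 1.8] show that, outside the null cone, $\det\sum T_k\otimes A_k$ is a nonzero polynomial in $T$, for matrices $T_k$ of any size at least $d-1$. It follows that
$$
\mu(\mathbf A)\gtrsim(\operatorname{cap}\mathbf A)^{d^2/2}. \tag{6.1}
$$
Indeed, both sides are invariant and homogeneous of the same degree. If (6.1) failed, there would be a convergent sequence of tuples of capacity one with $\mu\to0$. Its limit has $\mu=0$, and hence capacity zero. This contradicts the upper semicontinuity of the capacity.

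**Theorem 6.1.** *Let $G$ be as in Theorem 3.4. Every matrix $D$ of the form (3.1) satisfies*
$$
\max_{\zeta_{ab}\in D\mathbb B}|\Delta(\zeta_{ab})|\gtrsim(\det D)^d .
$$

*Proof.* We first separate the linear part from the translations. Write $\mathfrak g=\mathfrak h\oplus\mathbb R^n$ and $\zeta=(Y,v)$. Let $C_v=I+\sum\xi_i\xi_i^\top$ be the translation block of $D^2$. Let $C_Y$ be its Schur complement in $D^2$, and put $C=\operatorname{diag}(C_Y,C_v)$. Then $\det C=(\det D)^2$. The matrices $C_v$ and $C_Y$ describe the projection $K_v$ and the section $K_Y$ at $v=0$ of the ellipsoid $D\mathbb B$. Since the $x_i$ are bounded,
$$
X\cdot C_YX\le|X|^2+\sum_i(\xi_i\cdot Xx_i)^2\lesssim\operatorname{tr}(X^\top C_vX)\qquad(X\in\mathfrak h). \tag{6.2}
$$

Replacing $v$ by $sv$ multiplies the translation rows and the translation columns of $\omega(Y,v)$ by $s$. So $\Delta$ is homogeneous in the $v_{ab}$, and therefore also in the $Y_{ab}$. Given $Y_{ab}\in K_Y$ and $v_{ab}\in K_v$, choose lifts $(Y^0_{ab},v_{ab})\in D\mathbb B$. Then $\Delta(Y_{ab},v_{ab})$ is the top coefficient of the polynomial $s\mapsto\Delta(Y^0_{ab}+sY_{ab},v_{ab})$. For $|s|\le1$ the arguments lie in $2D\mathbb B$. Hence
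$$
\max_{D\mathbb B}|\Delta|\gtrsim\max_{K_Y\times K_v}|\Delta|\ge\mu(\mathbf A),\qquad A_k=\omega(C^{1/2}X_k).
$$
Let $\beta:\mathfrak g_{\mathbb C}\otimes\mathfrak g_{\mathbb C}\to\mathfrak g_{\mathbb C}$ be the bracket. With $E=SS^*$ and $E'=S'S'^*$ we have
$$
\sum_k\|S^\top A_kS'\|_F^2=\mathcal N(E,E',C):=\operatorname{tr}\big(C\beta(E\otimes E')\beta^*\big).
$$
By (6.1) it suffices to prove, for all Hermitian positive definite $E,E'$, that
$$
\det E\,\det E'\,\det C\lesssim\mathcal N(E,E',C)^d. \tag{6.3}
$$

Next we symmetrize. After a rotation, $C_v=\operatorname{diag}(v_1\ge\dots\ge v_n)$. In each case we choose a compact group $\mathcal K$ of unitary automorphisms of $\mathfrak g_{\mathbb C}$. Under $\mathcal K$ the algebra splits into pairwise inequivalent irreducible blocks. We also record $\mathcal K$-invariant conditions on $C$ that follow from (6.2). Here $\Pi$ denotes an orthogonal projection.

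- **$GA(n)$.** Let $\mathcal K=U(n)$ act by conjugation. The blocks are the scalar matrices $\mathfrak z$, the algebra $\mathfrak s=sl(n)$, and the translations $\mathfrak t$. The conditions are that $C=\operatorname{diag}(C_Y,C_v)$ and $C_Y\lesssim C_v\otimes I$.

- **$SA(n)$, with $k=n-1$.** Let $\mathcal K=U(1)\times U(k)$ act by conjugation. The linear blocks are $\mathfrak z=\mathbb C\operatorname{diag}(k,-1,\dots,-1)$, the algebra $\mathfrak s=sl(k)$, the remaining first row $\mathfrak p$, and the remaining first column $\mathfrak l$. The translations split into $\mathfrak u=\mathbb Ce_1$ and its complement $\mathfrak t$. The conditions are $v_1\Pi_{\mathfrak u}\le C\lesssim v_1I$.

- **$SE(n)$, with $k=n-2\ge2$.** Let $O(1)\times O(1)\times O(k)$ act by conjugation, and let $\mathcal K$ be its product with the circle acting on the translations. The linear blocks are the rotations $\mathfrak z$ of the $(1,2)$-plane, the rotations $\mathfrak p_i$ of the planes $(i,j)$ with $j\ge3$ ($i=1,2$), and $\mathfrak s=so(k)$. The translations split into $\mathfrak u_1=\mathbb Ce_1$, $\mathfrak u_2=\mathbb Ce_2$ and their complement $\mathfrak t$. The conditions are
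$$
v_1\Pi_{\mathfrak u_1}+v_2\Pi_{\mathfrak u_2}\le C\lesssim v_1\Pi_{\mathfrak z+\mathfrak p_1+\mathfrak u_1}+v_2I .
$$

The positive definite matrices form a complete, simply connected manifold of nonpositive curvature [2, Chapters 4 and 6]. Its geodesics have the form $s\mapsto\sum_ie^{sh_i}u_iu_i^*$. Along them $\log\det$ is affine, and $\mathcal N$ is a nonnegative combination of exponentials, hence convex. The midpoint of two matrices is their geometric mean. It is monotone in both arguments and commutes with $C_v\mapsto C_v\otimes I$. Thus the conditions above, with the implied constants and the numbers $v_1,v_2$ fixed, define closed convex sets.

Consider all triples that satisfy these conditions, have the same three determinants as $(E,E',C)$, and have no larger value of $\mathcal N$. They form a nonempty, closed, convex, $\mathcal K$-invariant set. By Cartan's fixed point theorem it contains a fixed point of $\mathcal K$. By Schur's lemma we may therefore assume that $E,E',C$ act on each block $\mathfrak a$ as scalars $e_{\mathfrak a},e'_{\mathfrak a},c_{\mathfrak a}$.

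If $[\mathfrak a,\mathfrak b]$ has a nonzero component in $\mathfrak c$, then $e_{\mathfrak a}e'_{\mathfrak b}c_{\mathfrak c}\lesssim\mathcal N$ and $e_{\mathfrak b}e'_{\mathfrak a}c_{\mathfrak c}\lesssim\mathcal N$. For $x\ge0$, let $(\mathfrak a,\mathfrak b;\mathfrak c)^x$ denote the resulting inequality
$$
\big(e_{\mathfrak a}e'_{\mathfrak a}\,e_{\mathfrak b}e'_{\mathfrak b}\,c_{\mathfrak c}^2\big)^x\lesssim\mathcal N^{2x}.
$$
We multiply the inequalities in the appropriate row of the following table. Factors with exponent zero are omitted.

| Group | Inequalities | $\varrho$ |
|---|---|---|
| $GA(n)$ | $(\mathfrak z,\mathfrak t;\mathfrak t)^1$, $(\mathfrak s,\mathfrak t;\mathfrak t)^{n-1}$, $(\mathfrak s,\mathfrak s;\mathfrak s)^{n(n-1)/2}$ | $c_{\mathfrak z}c_{\mathfrak s}^{n-1}/c_{\mathfrak t}^n$ |
| $SA(2)$ | $(\mathfrak p,\mathfrak t;\mathfrak u)^1$, $(\mathfrak l,\mathfrak u;\mathfrak t)^{1/2}$, $(\mathfrak z,\mathfrak u;\mathfrak u)^{1/2}$, $(\mathfrak z,\mathfrak l;\mathfrak l)^{1/2}$ | $c_{\mathfrak z}c_{\mathfrak p}/c_{\mathfrak u}^2$ |
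| $SA(n)$, $n\ge3$ | $(\mathfrak z,\mathfrak u;\mathfrak u)^1$, $(\mathfrak p,\mathfrak t;\mathfrak u)^{k/2}$, $(\mathfrak s,\mathfrak t;\mathfrak t)^{k/2}$, $(\mathfrak s,\mathfrak l;\mathfrak l)^{k/2}$, $(\mathfrak p,\mathfrak l;\mathfrak s)^{k/2}$, $(\mathfrak s,\mathfrak s;\mathfrak s)^{(k^2-k-1)/2}$ | $c_{\mathfrak z}c_{\mathfrak p}^k/c_{\mathfrak u}^{k+1}$ |
| $SE(n)$, $n\ge4$ | $(\mathfrak z,\mathfrak u_1;\mathfrak u_2)^1$, $(\mathfrak p_1,\mathfrak t;\mathfrak u_1)^k$, $(\mathfrak p_2,\mathfrak u_2;\mathfrak t)^1$, $(\mathfrak p_2,\mathfrak s;\mathfrak p_2)^{k/2}$, $(\mathfrak p_2,\mathfrak p_2;\mathfrak s)^{(k-2)/4}$, $(\mathfrak s,\mathfrak s;\mathfrak s)^{k(k-2)/4}$ | $c_{\mathfrak z}c_{\mathfrak p_1}^kc_{\mathfrak t}^{k-2}c_{\mathfrak s}/(c_{\mathfrak u_1}^{2k-1}c_{\mathfrak u_2})$ |

In every row, the total exponent with which a block occurs before the semicolon equals its dimension. The product of the inequalities is therefore
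$$
\det E\,\det E'\,\det C\lesssim\varrho\,\mathcal N^d,
$$
with $\varrho$ as listed. It remains to see that $\varrho\lesssim1$. For $GA(n)$ the conditions give $c_{\mathfrak z},c_{\mathfrak s}\lesssim c_{\mathfrak t}$. For $SA(n)$ they give $c_{\mathfrak a}\lesssim c_{\mathfrak u}$ for every block. For $SE(n)$ they give $c_{\mathfrak a}\lesssim c_{\mathfrak u_1}$ for every block, and $c_{\mathfrak s}\lesssim c_{\mathfrak u_2}$. This proves (6.3). $\square$
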